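# Typical set decoding near threshold: a quadratic bound for binary codes that miss Shannon's limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the error exponent of typical set decoding on the binary symmetric channel can be improved by the choice of code. The error in question occurs when the true noise and a competing noise vector are both typical. For dense random codes its exponent vanishes linearly at the threshold. We prove that it vanishes at least quadratically for every ensemble of binary codes, linear or not, whose threshold for exponential decay is positive and below Shannon's limit. The constant depends on the ensemble. For a single sequence of linear codes with such a threshold, the quadratic order is exact. For all these ensembles, no fixed positive moment of the number of wrong candidates gives the true threshold.

---

Error correcting codes are studied with the tools of both information theory (IT) and statistical physics, and typical set decoding allows a direct comparison of the two. Kabashima, Nakamura and van Mourik [6] made this comparison for Gallager's codes. They identified the IT analysis [1,8] with the first moment of the number of wrong typical candidates, and used the replica method to send the order of the moment to zero. For sparse parity checks this raised the estimate of the threshold. In the dense limit it gave the exponent $(R_c-R)\ln2$, where $R$ is the rate and $R_c$ the capacity. This exponent is linear in the distance from the threshold.

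It is natural to ask whether a better sparse code could also have a linear exponent, or a threshold given exactly by the first moment. This Letter shows that both are impossible whenever the threshold is positive and below Shannon's limit. The gap to that limit is itself the obstruction, so the proof needs no assumption on the structure of the code.

We work on the binary symmetric channel (BSC) and write bits as spins. A code is a set $\mathcal C\subset\{\pm1\}^M$ of at least two words. An *ensemble* gives a probability distribution on codes for each length $M$ in an infinite set. A single sequence of codes is a special case. The ensemble has rate at most $R$ if all its codes satisfy $|\mathcal C|\le2^{M(R+o(1))}$. A code is drawn from the ensemble, a word $X$ is drawn uniformly from the code, and each spin is flipped independently with probability $p\in(0,1/2)$ to give $Y$.

Averages are written $\langle\cdot\rangle$, Hamming distance $d$, entropy $S$ and mutual information $I$, the last two in nats. With $h$ the binary entropy function, put
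$$
\lambda=\tanh F=1-2p,\qquad \phi(a)=h\Big(\frac{1-a}2\Big),\qquad R_c(p)=1-\frac{h(p)}{\ln2}.
$$

Fix a window $\epsilon_M\to0$ with $M\epsilon_M\ge1$. A word $x$ is *typical* for $y$ if $|d(x,y)-pM|\le M\epsilon_M$. The decoder succeeds when $X$ is the only codeword typical for $Y$. If $X$ is typical, let $\mathcal V$ be the number of other typical codewords, and otherwise let $\mathcal V=0$. The event $\mathcal V\ge1$ is the type II error of [6]. For $s\ge0$ and $\rho>0$ define
$$
\Phi(s,p)=\liminf_{M\to\infty}-\frac1M\ln\Pr[\mathcal V\ge e^{sM}],\qquad
\mathcal E(\rho,p)=\liminf_{M\to\infty}-\frac1M\ln\langle\mathcal V^\rho\rangle . \tag{1}
$$
The exponent of the type II error is $\mathcal E(0,p):=\Phi(0,p)$. We write $\Phi^\circ$ for the version of $\Phi$ in which "typical" means "at distance exactly $\lfloor pM\rfloor$", so that $\Phi\le\Phi^\circ$.

The *threshold* is $p_c=\inf\{p:\mathcal E(0,p)=0\}$, or $1/2$ if there is no such $p$. It is positive whenever the minimum distance is bounded below by a positive multiple of $M$. Gallager's ensembles must therefore be expurgated, since their rare poor codes make the average error decay only polynomially [13].

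**Theorem 1.** *Suppose that an ensemble of rate at most $R$ has $p_c>0$ and $R<R_c(p_c)$. There are constants $A,\eta_0>0$, depending on the ensemble, such that*
$$
\Phi(s,p_c-\eta)\le\Phi^\circ(s,p_c-\eta)\le A(s+\eta)^2\qquad(0\le s,\eta\le\eta_0). \tag{2}
$$
*In particular, $\mathcal E(0,p_c-\eta)\le A\eta^2$.*

**Theorem 2.** *For a single sequence of linear codes with $0<p_c<1/2$, the lower limit $\delta$ of the relative minimum distance is positive. For $p=p_c-\eta\in(0,p_c)$,*
$$
\Phi(s,p)\ge\max\Big\{\frac{\delta^2\eta^2}2,\ \frac{s^2}{8F^2}\Big\},\qquad
\mathcal E(\rho,p)\ge\frac{\delta^2\eta^2}4-4\rho^2F^2. \tag{3}
$$

When both theorems apply, $\Phi(s,p_c-\eta)$ is of exact order $(s+\eta)^2$ for small $s\ge0$ and $\eta>0$.

Let us relate these statements to existing work. Theorem 2 is a sharp threshold estimate of the kind introduced for general linear codes by Tillich and Zémor [14], and it serves here to show that (2) has the right order. The main result is Theorem 1, which limits how sharp a threshold can be. Exponents of particular sparse ensembles have been predicted by the replica and cavity methods [6,12]. For iterative decoding of sparse ensembles on the erasure channel, Amraoui *et al.* [2] found fluctuations beyond those of the number of erasures. Gallager [3] bounded the position of the threshold in terms of the row weight. We know of no earlier bound of the form (2), which is measured from the code's own, possibly unknown, threshold.

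The idea is to rearrange the noise without increasing its weight. If a code misses Shannon's limit, the rest of the received word predicts some bits better than others. We move a fraction of order $t$ of the flips towards the badly predicted bits. This costs order $t^2$ in the exponent, and we show that it creates an entropy of wrong candidates of order $t$. Changing the channel to prove a converse goes back to Haroutunian [5], and lower bounds on disorder fluctuations to Wehr and Aizenman [15]. The difficulty here is to keep the gain in entropy next to the transition, where the posterior can collapse onto one word.

We begin with three general properties. Suppose that $x$ is sent from a code of minimum distance at least $d_0$, and consider the following functions of the noise, where $x'$ runs over codewords:
$$
f=\min_{x'\ne x}d(x',Y)-d(x,Y),\qquad
\psi=\ln\sum_{x'}e^{-2F[d(x',Y)-d(x,Y)]}.
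$$
The posterior probability of $x$ is $e^{-\psi}$, so the average of $\psi$ over $x$ and the noise is $S(X|Y)$. Also $\psi\ge-2Ff$.

First, one noise bit changes $f$ by at most $2$ and $\psi$ by at most $4F$. The bounded differences inequality [9] states that if a function $g$ of $M$ independent variables changes by at most $a$ with each variable, then for real $r$ and $z\ge0$,
$$
\langle e^{r(g-\langle g\rangle)}\rangle\le e^{r^2a^2M/8},\qquad
\Pr[\pm(g-\langle g\rangle)\ge z]\le e^{-2z^2/(a^2M)}. \tag{4}
$$

Second, raising the flip probability from $p$ to $p'=p+r(1-p)$ gives
$$
\langle f\rangle_{p'}\le(1-r)\langle f\rangle_p-rd_0 . \tag{5}
$$
To see this, flip each unflipped bit with probability $r$. If the original minimizer $x'$ differs from $x$ in $\ell\ge d_0$ places, then $(\ell+f)/2$ of these were unflipped. The new mean of $d(x',Y)-d(x,Y)$ is therefore $f-r(\ell+f)$.

Third, call a codeword *crowded* if another codeword lies at distance less than $\delta_0M$. If $p_c>0$, then for some $\delta_0>0$,
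$$
\Pr[X\text{ is crowded}]\ \text{ is exponentially small in }M. \tag{6}
$$
Indeed, fix $p\in(0,p_c)$, put $w=\lfloor pM\rfloor$, and suppose that $d(X,x')=\ell<\delta_0M$. If the noise has weight $w$, with $\lfloor\ell/2\rfloor$ flips where the two words differ, then $d(x',Y)$ is $w$ or $w+1$ and both words are typical. This has probability at least
$$
\binom{M-\ell}{w-\lfloor\ell/2\rfloor}p^w(1-p)^{M-w}.
$$
The exponent of this expression tends to zero with $\delta_0$, uniformly in $\ell$. Since $\mathcal E(0,p)>0$, (6) follows.

Next, we convert conditional entropy into type II errors.

**Lemma 1.** *Along a subsequence of lengths, let $\mathcal C'\subset\mathcal C$ be possibly empty subsets with $\Pr[X\in\mathcal C']=e^{-o(M)}$. Let $P$ be the law of $(\mathcal C,X,Y)$ given $X\in\mathcal C'$, with flip probabilities $p_M$ converging in $(0,1/2)$. Suppose that laws $Q\ll P$ satisfy*
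$$
\big\langle(dQ/dP)^2\big\rangle_P\le e^{\alpha M},\qquad S_Q(X|\mathcal C,Y)\ge\sigma M,
$$
*and that $d(X,Y)/M\to p\in(0,1/2)$ in $Q$-probability. Then $\Phi^\circ(s,p)\le\alpha$ for $0\le s<\sigma$.*

*Proof.* Put $w=\lfloor pM\rfloor$, and let $\mathcal N(y)$ count the codewords at distance $w$ from $y$. By a fixed rule, change $|d(X,Y)-w|$ bits of $Y$ to obtain $Y'$ with $d(X,Y')=w$. Under $Q$ the mean number of changes is $o(M)$, so $S_Q(Y'|Y)=o(M)$. Hence
$$
\langle\ln\mathcal N(Y')\rangle_Q\ge S_Q(X|\mathcal C,Y')\ge S_Q(X|\mathcal C,Y)-S_Q(Y'|Y)\ge\sigma M-o(M).
$$
Take $s<\sigma'<\sigma$. Since $\ln\mathcal N\le M\ln2$, there is $k=o(M)$ such that the event
$$
\mathcal A=\{\mathcal N(Y')\ge e^{\sigma'M},\ d(Y,Y')\le k\}
$$
has $Q$-probability bounded away from zero. The Cauchy–Schwarz inequality gives $P(\mathcal A)\ge Q(\mathcal A)^2e^{-\alpha M}$.

For fixed $\mathcal C$ and $X$, the map $Y\mapsto Y'$ is at most $e^{o(M)}$-to-one on $\mathcal A$, and it changes probabilities by a factor $e^{o(M)}$. Therefore
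$$
P\big[d(X,Y)=w,\ \mathcal N(Y)\ge e^{\sigma'M}\big]\ge e^{-\alpha M-o(M)}.
$$
Removing the condition $X\in\mathcal C'$ costs a factor $e^{-o(M)}$. So does replacing $p_M$ by $p$, because the law given $d(X,Y)=w$ does not depend on the flip probability, and this distance has probability $e^{-o(M)}$ at $p$. Finally, $e^{\sigma'M}-1\ge e^{sM}$ for large $M$. ∎

Taking $Q=P$ and $\mathcal C'=\mathcal C$, we obtain for any ensemble
$$
S(X|\mathcal C,Y)=o(M)\qquad(0<p<p_c). \tag{7}
$$

*Proof of Theorem 2.* In a linear code either all words are crowded or none is, so (6) gives $\delta>0$. The laws of $f$ and $\psi$ do not depend on the word sent. For $p<p'<p_c$, Eq. (7) and $\psi\ge-2Ff$ give $\langle f\rangle_{p'}\ge-o(M)$. Applying (5) and letting $p'\uparrow p_c$ yields $\langle f\rangle_p\ge\delta\eta M-o(M)$.

A type II error forces $f\le2M\epsilon_M$, so (4) gives $\Phi(s,p)\ge\mathcal E(0,p)\ge\delta^2\eta^2/2$. Moreover, $\mathcal V\le e^{\psi+4FM\epsilon_M}$ and $\langle\psi\rangle=o(M)$, so (4) also gives $\Phi(s,p)\ge s^2/(8F^2)$. The last claim follows from (4) and
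$$
\langle\mathcal V^\rho\rangle\le\Pr[\mathcal V\ge1]^{1/2}\,\langle e^{2\rho\psi}\rangle^{1/2}e^{o(M)}.\qquad∎
$$

We turn to Theorem 1. In a general ensemble the threshold may be set by rare codes or rare words, and we first isolate them.

**Lemma 2.** *Let $0<p_c<1/2$. Along a subsequence there are $p_M\to p_c$ and subsets $\mathcal C'\subset\mathcal C$ of minimum distance at least $\delta_0M$, with $\Pr[X\in\mathcal C']=e^{-o(M)}$ and the following property. At flip probability $p_M$, the function $f$ computed within $\mathcal C'$ satisfies $\langle f\rangle\le0$ and $\Pr[f>0]=o(1)$, uniformly in $\mathcal C$ and $x\in\mathcal C'$.*

*Proof.* By the definition of $p_c$, there are a subsequence and flip probabilities $p'_M\to p_c$ at which the type II error has probability $\pi=e^{-o(M)}$. At $p'_M$ put
$$
\Lambda=e^{4FM\epsilon_M},\qquad \beta=\frac{\pi}{3(1+\Lambda)}=e^{-o(M)}.
$$
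From each code delete the crowded words, one at a time. Then repeatedly delete a word whose type II error probability within the remaining set is below $\beta$, until there is none. Let $\mathcal C'$ be what remains. Let $\pi_x$ be the error probability of $x$ just before its deletion, or within $\mathcal C'$ if it survives.

Consider an output $y$ for which at least two words of $\mathcal C$ are typical. It contributes to $\pi_x$ for all of these words except possibly one, and their likelihoods differ by a factor at most $\Lambda$. Summing over $y$ and averaging,
$$
\pi\le(1+\Lambda)\langle\pi_X\rangle\le(1+\Lambda)\big(\Pr[X\text{ is crowded}]+\beta+\Pr[X\in\mathcal C']\big).
$$
By (6), $\Pr[X\in\mathcal C']\ge\beta$ for large $M$.

Each survivor has $\Pr[f\le2M\epsilon_M]\ge\beta$. By (4), it has $\langle f\rangle\le\omega M$, where $\omega=2\epsilon_M+\sqrt{2\ln(1/\beta)/M}\to0$. Apply (5) with $r=2\omega/\delta_0+M^{-1/4}$. At the resulting flip probability $p_M\to p_c$ we have $\langle f\rangle\le-r\delta_0M/2$, and (4) gives $\Pr[f>0]\le e^{-r^2\delta_0^2M/8}\to0$. ∎

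For any fixed $p\in(p_c,1/2)$, Eq. (5) and $\psi\ge-2Ff$ show that these subsets have conditional entropy of order $M$. Lemma 1 then gives $\mathcal E(0,p)=0$. A positive $p_c$ is thus also the supremum of the noise levels with a positive exponent, as in [6].

The central step is an inequality for an arbitrary random vector $X\in\{\pm1\}^m$. Let
$$
b_i=\langle X_i\rangle,\qquad q=\frac1m\sum_ib_i^2,\qquad g_i(x)=xb_i-q+\theta,
$$
where $0\le\theta\le1$, so that $|g_i|\le2$. For small $t$, the *tilted channel* produces spins $Y_i$ that are independent given $X$, with
$$
\langle X_iY_i\mid X\rangle=\lambda+t\,g_i(X_i). \tag{8}
$$
For $\theta=0$ it has the same mean number of flips as the BSC, and for $\theta>0$ it has fewer.

Let $J(t,\xi)$ be the mutual information between $X$ and the output when each $Y_i$ is also erased independently with probability $\xi$. A single spin of mean $a$ sends information $j(a)=\phi(\lambda a)-\phi(\lambda)$ through the BSC. Define
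$$
D(\xi)=\xi\sum_ij(b_i)-\big[J(0,0)-J(0,\xi)\big]. \tag{9}
$$
This quantity involves only the untilted channel, and it vanishes for independent spins.

**Lemma 3.** *One always has $D(\xi)\ge0$. Given $v>0$ and a compact interval of values $\lambda\in(0,1)$, there are $c,L,\theta_0,t_0>0$, with $Lt_0\le1/2$, such that for every $m$ and every $X$ with $q(1-q)\ge v$,*
$$
J(t,0)\le J(0,0)+D(Lt)-ctm\qquad(0\le t\le t_0,\ 0\le\theta\le\theta_0). \tag{10}
$$

*Proof.* At tilt $u$, a spin of mean $a$ sends through the $i$th channel the information
$$
j_{i,u}(a)=\phi\Big(\sum_{x=\pm1}\frac{1+xa}2\,x\,[\lambda+ug_i(x)]\Big)-\sum_{x=\pm1}\frac{1+xa}2\,\phi\big(\lambda+ug_i(x)\big).
$$
For small $u$ all arguments of $\phi$ stay in a compact subset of $(-1,1)$. Since $\phi'=-\operatorname{artanh}$, we have uniformly
$$
j_{i,u}(a)=j(a)+O(u),\qquad
\partial_uj_{i,u}(a)=\sum_{x}\frac{1+xa}2\,g_i(x)\big[F-x\operatorname{artanh}(\lambda a)\big]+O(u). \tag{11}
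$$

At parameters $(u,\xi)$, let $a_i$ be the mean of $X_i$ given all outputs except the $i$th. By the chain rule, $J$ is $(1-\xi)\langle j_{i,u}(a_i)\rangle$ plus a term that does not depend on the $i$th channel. The law of $a_i$ does not depend on that channel either. Differentiating one channel at a time, as in the area theorem of [10], gives
$$
-\partial_\xi J=\sum_i\langle j_{i,u}(a_i)\rangle,\qquad
\partial_uJ=(1-\xi)\sum_i\big\langle(\partial_uj_{i,u})(a_i)\big\rangle . \tag{12}
$$

Put $\Delta^2=m^{-1}\sum_i\langle(a_i-b_i)^2\rangle$. As $\langle a_i\rangle=b_i$ and $j''\le-\lambda^2$,
$$
-\partial_\xi J\le\sum_ij(b_i)+m\Big[-\frac{\lambda^2\Delta^2}2+O(u)\Big]. \tag{13}
$$
Integrating this in $\xi$ at $u=0$ proves $D\ge0$.

Given $a_i$, the spin $X_i$ has mean $a_i$. Hence (11) gives
$$
\big\langle(\partial_uj_{i,u})(a_i)\big\rangle=\big\langle g_i(X_i)[F-X_i\operatorname{artanh}(\lambda a_i)]\big\rangle+O(u).
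$$
Replacing $a_i$ by $b_i$ changes this by at most $B\langle|a_i-b_i|\rangle$, where $B=\max 2/(1-\lambda^2)$. Here and below, extrema are over the given interval. After the replacement the average equals
$$
F(b_i^2-q+\theta)-(1-q+\theta)\,b_i\operatorname{artanh}(\lambda b_i).
$$
Since $b\operatorname{artanh}(\lambda b)\ge\lambda b^2$, its mean over $i$ is at most $F\theta-\lambda q(1-q)$. This is at most $-\kappa$ if we set $\kappa=v\min\lambda/2$ and $\theta_0=\min\{1,\kappa/\max F\}$. For $\xi\le1/2$ we obtain
$$
\partial_uJ\le m\Big[-\frac\kappa2+B\Delta+O(u)\Big]. \tag{14}
$$

We have no control of $\Delta$, but it enters (13) and (14) with opposite signs. We therefore switch the tilt on while switching the erasures off, and complete the square as in interpolation bounds for spin glasses [4]. Along the path $\xi=L(t-u)$, $0\le u\le t$,
$$
\frac{dJ}{du}\le L\sum_ij(b_i)+m\Big[-\frac\kappa2+B\Delta-\frac{L\lambda^2\Delta^2}2+O\big((1+L)t\big)\Big].
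$$
Take $L=4B^2/(\kappa\min\lambda^2)$. The two terms containing $\Delta$ then sum to at most $\kappa/8$. Choose $t_0$ so that $Lt_0\le1/2$ and the error term is at most $\kappa/8$. Integration gives
$$
J(t,0)\le J(0,Lt)+Lt\sum_ij(b_i)-\frac{\kappa tm}4,
$$
which is (10) with $c=\kappa/4$. ∎

It remains to find, inside the code, a vector to which Lemma 3 applies with small $D$.

*Proof of Theorem 1.* The hypotheses imply $0<p_c<1/2$. Take the subsequence, the subsets $\mathcal C'$ and the flip probabilities $p_M$ of Lemma 2, and work under the law $P$ conditioned on $X\in\mathcal C'$. Set
$$
\gamma=\frac14\Big(1-\frac R{R_c(p_c)}\Big),\qquad v=\frac{\gamma\delta_0}2 .
$$
Fix the constants of Lemma 3 for this $v$ and an interval around $1-2p_c$.

Let $T$ contain each site with probability $\tau$, independently of everything else. Reveal $Z=(\mathcal C,T,(Y_i)_{i\notin T})$. From now on $b_i$, $q$, $J$ and $D$ refer to the conditional law of $(X_i)_{i\in T}$ given $Z$, with $m=|T|$. If $T$ is empty, set them to zero.

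Put $G_M(\tau)=S(X|Z)/M$. Differentiating in one site and in two sites gives
$$
G_M'(\tau)=\frac1{\tau M}\Big\langle\sum_{i\in T}j(b_i)\Big\rangle,\qquad
G_M''(\tau)=\frac1{\tau^2M}\Big\langle\sum_{\substack{i,k\in T\\ i\ne k}}I_Z(Y_i;Y_k)\Big\rangle, \tag{15}
$$
where $I_Z$ is computed in the conditional law. The second formula uses $I_Z(X;Y_i)-I_Z(X;Y_i|Y_k)=I_Z(Y_i;Y_k)$, which holds because the outputs are independent given $X$.

Thus $G_M$ is nonnegative and convex, with $0\le G_M'\le\ln2$ and $G_M(1)\le(R+o(1))\ln2$. Along a further subsequence it converges uniformly to a convex Lipschitz function $G$. The right derivative $G'_+$ is right-continuous at $0$, so we can fix $\tau_0\in(0,1)$ with
$$
\frac R{(1-\tau_0)R_c(p_c)}<1-3\gamma,\qquad G'_+(\tau_0)-G'_+(0)<\frac{c\gamma}{8L}. \tag{16}
$$
By the mean value theorem, choose $\tau=\tau_M\in[\tau_0/2,\tau_0]$ with $G_M''(\tau)\le2\ln2/\tau_0$. We may assume that $\tau_M\to\tau_*>0$.

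Fix $t\in(0,t_0]$. The following four facts hold for large $M$.

1. *With probability at least $2\gamma$, one has $q\ge\gamma$.* The function $\ln2-\phi(a)$ is a power series in $a^2$ with positive coefficients and no constant term. Hence $j(b)\ge(1-b^2)j(0)$, where $j(0)=R_c(p_M)\ln2$. By (15), convexity and $|T|/(\tau M)\to1$,
$$
(1-\langle q\rangle-o(1))\,R_c(p_M)\ln2\le G_M'(\tau)\le\frac{G_M(1)}{1-\tau_0}.
$$
Now (16) gives $\langle q\rangle\ge3\gamma$, and the claim follows from $q\le1$. This is where the gap to Shannon's limit is used.

2. *With probability $1-o(1)$, one has $1-q\ge\delta_0/2$.* A word with posterior probability above $1/2$ given $(\mathcal C,Y)$ is the unique nearest word of $\mathcal C'$. Such a word therefore exists with probability at most $2P[f>0]=o(1)$. If there is none, two independent posterior samples differ with probability at least $1/2$. Their mean distance is $\frac12\sum_i\operatorname{Var}(X_i|\mathcal C,Y)$, so the sum of these variances is at least $\delta_0M$.

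   Since $T$ is independent of $(\mathcal C,X,Y)$, the sum over $i\in T$ is at least $3\delta_0|T|/4$ with probability $1-o(1)$. For all $Z$ outside a set of probability $o(1)$, this event has conditional probability at least $2/3$. The claim follows from $1-b_i^2\ge\langle\operatorname{Var}(X_i|\mathcal C,Y)\mid Z\rangle$.

3. *With probability at least $1-\gamma/2$, one has $D(Lt)\le ct\tau M/4$.* Erasing each site of $T$ with probability $\xi$ erases each site of the word with probability $\xi\tau$. Hence (9) and (15) give
$$
\frac{\langle D(\xi)\rangle}{\xi\tau M}=G_M'(\tau)-\frac{G_M(\xi\tau)-G_M(0)}{\xi\tau}.
$$
For fixed $\xi>0$, convexity bounds the upper limit of the right side by $G'_+(\tau_0)-G'_+(0)$. By (16), $\langle D(Lt)\rangle\le c\gamma t\tau M/8$. Markov's inequality applies because $D\ge0$.

4. *The difference $\sum_{i\in T}b_iX_i-q|T|$ is $o(M)$ in probability.* Here we use the known control of correlations by a second derivative of the entropy [7,11]. Pinsker's inequality gives $I_Z(Y_i;Y_k)\ge\frac12\lambda^4\operatorname{Cov}(X_i,X_k|Z)^2$. By (15) and the choice of $\tau$, the sum of these squared covariances over $i\ne k$ in $T$ has mean $O(M)$. The difference in question has conditional mean zero. By Cauchy–Schwarz, its second moment is at most $M+M\sqrt{O(M)}=O(M^{3/2})$.

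Now fix $\theta\in[0,\theta_0]$. Define $Q$ by drawing $(X,Z)$ as under $P$ and then generating the outputs on $T$ through the tilted channel (8). We check the three conditions of Lemma 1.

By facts 1–3, with probability at least $\gamma$ the observation $Z$ satisfies
$$
q(1-q)\ge v,\qquad D(Lt)\le\frac{ct\tau M}4,\qquad |T|\ge\frac{3\tau M}4 .
$$
The entropy of $X$ given such a value of $Z$ is at least $J(0,0)$. Observing the tilted outputs lowers it by $J(t,0)$. By (10), at least $ct\tau M/2$ remains. Therefore
$$
S_Q(X|\mathcal C,Y)\ge S_Q(X|\mathcal C,T,Y)\ge c_1tM,\qquad c_1=\frac{c\gamma\tau_0}4 . \tag{17}
$$

Given $(X,Z)$, the sum $\sum_{i\in T}X_iY_i$ has variance at most $M$ and mean
$$
\lambda|T|+t\Big(\sum_{i\in T}b_iX_i-q|T|+\theta|T|\Big).
$$
The noise outside $T$ is unchanged, so fact 4 yields
$$
\frac{d(X,Y)}M\to p_c-\frac{t\theta\tau_*}2\quad\text{in }Q\text{-probability}. \tag{18}
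$$

Given $(X,Z)$, the likelihood ratio has second moment $\prod_{i\in T}[1+t^2g_i(X_i)^2/(1-\lambda^2)]$ under $P$. Discarding $T$ cannot increase the overall second moment, so
$$
\big\langle(dQ/dP)^2\big\rangle_P\le e^{2Bt^2M}. \tag{19}
$$

Given $s+\eta>0$, choose
$$
t=(s+\eta)\max\Big\{\frac2{c_1},\frac2{\theta_0\tau_*}\Big\},\qquad\theta=\frac{2\eta}{t\tau_*}.
$$
Then $\theta\le\theta_0$ and $s<c_1t$, and the limit in (18) is $p_c-\eta$. If $s,\eta\le\eta_0$ with $\eta_0<p_c$ small enough, then also $t\le t_0$. Lemma 1 gives $\Phi^\circ(s,p_c-\eta)\le2Bt^2$, which is (2). For $s=\eta=0$, take $\theta=0$ and let $t\downarrow0$. ∎

Three consequences follow for the picture proposed in [6].

The first concerns sparse codes. Consider any ensemble of linear codes of rate $R+o(1)$, with $R>0$ and $p_c>0$, whose parity checks have weight at most a fixed $K$. Gallager's argument [3] shows that Theorem 1 applies. Indeed, keep a basis of the checks. Each syndrome bit has entropy at most $\phi(\lambda^K)$, so
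$$
S(X|\mathcal C,Y)\ge M\big[h(p)-(1-R)\phi(\lambda^K)-o(1)\big].
$$
By (7), $h(p_c)\le(1-R)\phi((1-2p_c)^K)$. This forces $p_c<1/2$ and then $R<R_c(p_c)$. Hence no such design, whether regular, irregular or spatially coupled, has the linear exponent of the dense limit.

The second concerns the moments. Under the hypotheses of Theorem 1, take any $\rho>0$ and put $s=\min\{\eta_0,\rho/(8A)\}$. For $0\le\eta\le s$,
$$
\mathcal E(\rho,p_c-\eta)\le\Phi(s,p_c-\eta)-\rho s\le4As^2-\rho s<0 .
$$
The estimate of the threshold from the $\rho$th moment, $p_\rho=\sup\{p:\mathcal E(\rho,p)>0\}$, therefore satisfies
$$
p_c-p_\rho\ge\min\Big\{\eta_0,\frac\rho{8A}\Big\}. \tag{20}
$$
At $\rho=1$ this says that the IT estimate is strictly too low, as was found numerically for four ensembles in [6]. It also shows that the frozen branch of [6], on which $\mathcal E(0,p)=\mathcal E(1,p)$, cannot extend to the threshold. For a single sequence of linear codes, (3) gives the matching bound $p_c-p_\rho=O(\rho)$. The error of the estimate is then of exact order $\rho$ as $\rho\to0$.

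The third concerns maximum a posteriori (MAP) decoding, again under the hypotheses of Theorem 1. When another codeword is at the same distance as $X$, any decoder fails with conditional probability at least $1/2$. Restrict to noise of weight $\lfloor p'M\rfloor$ with $p_c-\eta_0\le p'\le p_c$. The block error exponent, defined as in (1), then satisfies
$$
\mathcal E_{\rm MAP}(p)\le\mathrm{KL}(p'\|p)+A(p_c-p')^2,
$$
where KL is the binary relative entropy. Optimizing over $p'$ gives
$$
\limsup_{\eta\downarrow0}\frac{\mathcal E_{\rm MAP}(p_c-\eta)}{\eta^2}\le\frac1{2p_c(1-p_c)+1/A}. \tag{21}
$$
Fluctuations of the number of flips alone would give $1/[2p_c(1-p_c)]$. A gap to Shannon's limit thus lowers the leading coefficient even under optimal decoding.

Finally, an example shows that the gap is needed and that $A$ can be large when the gap is small. Fix $p^*\in(0,1/2)$ and $\zeta\in[0,1)$. On $M'=\lfloor(1-\zeta)M\rfloor$ sites use a uniformly random linear code with $\lceil M'h(p^*)/\ln2\rceil$ independent checks, and hold the other sites constant. The limiting rate is $R=(1-\zeta)R_c(p^*)$. For $p>p^*$ the conditional entropy is at least $M'[h(p)-h(p^*)]-O(1)$, so (7) gives $p_c\le p^*$.

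Let $p=p^*-\eta$, and let $p'$ be the fraction of flips on the coded sites. By the union bound, the conditional probability of a type II error is at most $e^{-M'[h(p^*)-h(p')]+o(M)}$. There are two cases.

1. If $\zeta=0$, typicality gives $p'=p+o(1)$, and so $\mathcal E(0,p)\ge(R_c(p)-R)\ln2$. This is the linear exponent of [6]. Here $p_c=p^*$ and $R=R_c(p_c)$, and (2) fails.

2. If $\zeta>0$, the noise with $p'\le p^*-\eta/2$ contributes an exponent at least linear in $\eta$. For larger $p'$, typicality forces the fraction of flips on the constant sites below $p-(1-\zeta)\eta/(2\zeta)+o(1)$. By (4), this has exponent at least $(1-\zeta)^2\eta^2/(2\zeta)$. Hence $p_c=p^*$, and any constant in (2) must satisfy $A\ge(1-\zeta)^2/(2\zeta)$.

To conclude, an ensemble of binary codes with a positive threshold can have a type II exponent that leaves zero linearly only if it attains Shannon's limit. Below that limit the exponent is at most quadratic, and it is exactly quadratic for each single sequence of linear codes. Our constant $A$ depends, through (16), on the limiting entropy curve of the ensemble. Whether it can be bounded in terms of $p_c$ and the relative gap $\zeta$ alone, at the order $1/\zeta$ suggested by the example, remains open.

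\* \* \*

[1] S. Aji, H. Jin, A. Khandekar, D.J.C. MacKay and R.J. McEliece, BSC thresholds for code ensembles based on "typical pairs" decoding, in *Codes, Systems, and Graphical Models*, Springer (2001).

[2] A. Amraoui, A. Montanari, T. Richardson and R. Urbanke, Finite-length scaling for iteratively decoded LDPC ensembles, cs/0406050 (2004).

[3] R.G. Gallager, *Low-Density Parity-Check Codes*, MIT Press (1963).

[4] F. Guerra, *Commun. Math. Phys.* **233**, 1 (2003).

[5] E.A. Haroutunian, *Probl. Peredachi Inf.* **4**(4), 37 (1968).

[6] Y. Kabashima, K. Nakamura and J. van Mourik, Statistical mechanics of typical set decoding, cond-mat/0106323 (2001).

[7] S. Kudekar and N. Macris, Sharp bounds for optimal decoding of low density parity check codes, arXiv:0807.3065 (2008).

[8] D.J.C. MacKay, *IEEE Trans. Inf. Theory* **45**, 399 (1999).

[9] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press (1989).

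[10] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, The generalized area theorem and some of its consequences, cs/0511039 (2005).

[11] A. Montanari, *Eur. Trans. Telecommun.* **19**, 385 (2008).

[12] T. Mora and O. Rivoire, Statistical mechanics of error exponents for error-correcting codes, cond-mat/0606696 (2006).

[13] J. van Mourik and Y. Kabashima, The polynomial error probability for LDPC codes, cond-mat/0310177 (2003).

[14] J.-P. Tillich and G. Zémor, *Combin. Probab. Comput.* **9**, 465 (2000).

[15] J. Wehr and M. Aizenman, *J. Stat. Phys.* **60**, 287 (1990).
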